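# Deterrence and Rational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** A suspect either obeys the law, for a known payoff, or commits a crime and faces a trial. The trial can be any finite game of perfect recall in which no outcome ties with obedience for the suspect, and he may move in it any number of times. I ask when obedience survives patient Bayesian learning, for priors that are independent across information sets and comparable to Dirichlet distributions. In a "test-confirmed equilibrium," the suspect's off-path play is the cheapest way to verify that crime does not pay, and the other players' responses are self-confirming. Every patiently stable state in which crime is strictly unprofitable comes from such an equilibrium. Conversely, every strict test-confirmed equilibrium makes obedience patiently stable for suitable priors. It follows that no solution concept defined by polynomial inequalities characterizes patient stability under these priors, even for almost all two-player games of perfect information.

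## 1. Introduction

A law deters when people expect that breaking it will end badly. When does this expectation survive rational learning? In the steady-state model of Fudenberg and Levine [1993b], patient agents break the law from time to time to see what happens, so the answer depends on how their experiments unfold.

Fudenberg and Levine [2006] studied this question for simple games, in which information is perfect and nobody moves twice on a path. They call a Nash equilibrium *subgame-confirmed* if play is self-confirming in each subgame one step off its path. They showed that, absent ties, a nearly pure equilibrium of this kind has a patiently stable outcome. They also conjectured that subgame confirmation is necessary in games with identified deviators, and asked what further condition such games require. The conjecture is false: Fudenberg and He [2026b], adapting an example of Li and Pan [2026], give a game in which the deviator moves twice and learning leads elsewhere. This leaves open what learning does imply when the deviator moves again.

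This paper gives an answer for *trial games*, in which one player chooses between a known outside option and an arbitrary subgame. Someone who commits a crime as an experiment does not try to do as well as possible at his trial. He tries to rule out, at least cost, every theory under which crime would pay. Since officials meet only experimenters, this is the behavior that they learn and respond to.

The least-cost problem is the program of Graves and Lai [1997]. Combining it with self-confirming play by officials defines test-confirmed equilibrium. For the regular priors defined in Section 5, there are three main results.

1. If crime is strictly unprofitable in the limit, steady states converge to test-confirmed equilibria. The equilibrium gives the first-order frequency of every trial strategy (Theorem 6.1).
2. Every strict test-confirmed equilibrium is approximated by steady states for some priors (Theorem 6.2).
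3. In a game based on Hammurabi's second law, the boundary of patient stability is logarithmic in the payoffs, so no semi-algebraic solution concept describes it (Theorem 6.3 and Corollary 6.4).

## 2. The Appeal Games

In the Hammurabi game of Fudenberg and Levine, the accused is thrown into the river. Here he chooses whether to go.

The suspect picks **exit** or **crime**. After a crime the accuser stays **silent** or **accuses**. An accused suspect may **confess** or **appeal** to the river, which he survives with probability $r\in(0,1)$.

| Play | Suspect | Accuser |
|---|---|---|
| exit | $0$ | $0$ |
| crime, silent | $b$ | $0$ |
| crime, accuse, confess | $-1$ | $-a$ |
| crime, accuse, appeal, sink | $-L$ | $g_0$ |
| crime, accuse, appeal, survive | $W$ | $g_1$ |

Assume $b,W>0$ and $L>1$. An appeal is worth $\omega=rW-(1-r)L$ to the suspect and $g=(1-r)g_0+rg_1$ to the accuser.

**Example 2.1: The Dangerous River.** Let $\omega<-1$ and $a,g>0$. Accusing pays when the share of defendants who appeal exceeds $\alpha=a/(a+g)$.

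Exit is not a subgame-confirmed outcome. If accusations occurred in a self-confirming equilibrium of the trial, a defendant who appealed would know the river's odds and prefer to confess. All defendants would therefore confess, and accusers would prefer silence. So accusers are silent, and crime pays.

**Example 2.2: The Mild River.** Let $-1<\omega<0$ and $a,g<0$, so that the accuser gains from confessions and loses from appeals. Now (exit, accuse, confess) is subgame-confirmed, supported by the defendant's belief that he would drown.

We will see that learning can sustain exit in the first game, and cannot make crime strictly unprofitable in the second.

## 3. Trial Games

A *trial game* starts with a move by player 1, the suspect. Exit ends the game and pays him 0. Crime starts a subgame, the *trial*, which is a finite extensive-form game of perfect recall. Nature may move in it, and no information set is met twice on a path. The other players are *officials*.

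Let $Z$ be the terminal nodes of the trial. Except in the examples, scale payoffs so that $|u_i|\le1$. Throughout, assume that

$$u_1(z)\ne0\text{ for every }z\in Z,\qquad u_1(z)>0\text{ for some }z\in Z.$$

Let $S$ be the suspect's pure strategies in the trial, and $\Theta$ the behavior profiles of the officials and Nature. Write $\theta(z)$ for the product of the probabilities that $\theta$ gives to their actions on the path to $z$. The outcome distribution $f_s(\theta)$ gives $z$ probability $\theta(z)$ if $s$ allows $z$, and 0 otherwise.

The suspect's expected payoff is $u(s,\theta)$, and his loss is $\Delta_s(\theta)=-u(s,\theta)$. Set

$$v(\theta)=\max_s u(s,\theta),\qquad B=\{\theta: v(\theta)\ge0\}.$$

Thus $B$ is the set of theories under which crime pays. A profile *deters strictly* if $v<0$.

A mixed profile $\sigma$ of the officials, together with Nature's true probabilities, determines every $f_s$. So I also use $\sigma$ as an argument in place of $\theta$. The symbol $|\cdot|$ denotes the $\ell^1$ norm.

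## 4. Test-Confirmed Equilibrium

For $x\in\mathbb R_+^S$, define

$$K(x,\theta)=\min_{\theta'\in B}\ \sum_s x_s\,\mathrm{KL}\big(f_s(\theta),f_s(\theta')\big),$$

where KL is Kullback–Leibler divergence and $0\cdot\infty=0$. This measures the evidence against $B$ from using each $s$ a total of $x_s$ times when the truth is $\theta$.

The function $K$ is finite, because $B$ contains an interior point. It is nondecreasing, concave and homogeneous of degree one in $x$, and it is jointly continuous by Lemma A.1. Superadditivity and Pinsker's inequality give

$$K(x+t\mathbf 1,\theta)\ge K(x,\theta)+t\eta^2/2\qquad\text{if } t\ge0\text{ and } v(\theta)\le-\eta<0.\tag{1}$$

**Definition 4.1:** If $v(\theta)<0$, a *cheapest test* at $\theta$ is a solution of

$$\min_{x\ge0}\ \Delta(\theta)\cdot x\quad\text{subject to}\quad K(x,\theta)\ge1 .$$

The set $X(\theta)$ of cheapest tests is nonempty, compact and convex, and does not contain 0.

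Given $(x,\sigma)$, let $\pi$ be a behavior profile in the trial equivalent to $(x/|x|,\sigma)$. Let $R$ be the information sets that it reaches with positive probability. Let $R(s_i)$ be those reached with positive probability under $(s_i,\pi_{-i})$.

**Definition 4.2:** The pair $(x,\sigma)$ is a *test-confirmed equilibrium* if

(a) $v(\sigma)<0$ and $x\in X(\sigma)$;

(b) for each official $i$, every $s_i$ in the support of $\sigma_i$ is a best reply in the trial to some behavior profile $\mu$ of the other players and Nature that agrees with $\pi$ on $R(s_i)$.

Part (b) is the self-confirming condition of Fudenberg and Levine [1993a], with independent beliefs. If the suspect has no move in the trial, the definition thus reduces to subgame confirmation with strict deterrence.

For the converse we need a strict version. Say that a strategy *conforms* to $s_i$ if it agrees with $s_i$ on $R(s_i)$. An information set is *sealed* if no conforming strategy can reach it, whatever the others do.

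**Definition 4.3:** A test-confirmed equilibrium is *strict* if

(a) whenever $\sigma'$ agrees with $\sigma$ on $R$ and $x'\in X(\sigma')$, the profile $(x'/|x'|,\sigma')$ has the same outcome distribution as $\pi$;

(b) each belief $\mu$ in Definition 4.2 can be chosen so that all best replies conform to $s_i$, and continue to do so however $\mu$ is changed at information sets that are neither in $R(s_i)$ nor sealed.

In (a) we automatically have $v(\sigma')<0$, since otherwise $K(x,\sigma)=0$.

With perfect information, (b) holds if, at each of the official's nodes in $R(s_i)$, her continuation payoff exceeds the maxmin payoff of every other action. To see this, let $\mu$ minimize her payoff at the sealed nodes.

## 5. Rational Steady-State Learning

The model is that of Fudenberg and Levine [2006]. Each role is filled by a continuum of agents who live $T$ periods, with equal numbers of each age. Agents are matched at random each period and observe the terminal node of their own match. They know their own payoffs, and treat the behavior of the other roles and of Nature as fixed but unknown. They follow deterministic policies that maximize expected payoff with discount factor $\delta<1$.

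As in that paper, a population may be divided into finitely many groups with different priors. A prior is *regular* if it is independent across information sets, and each marginal has a continuous density lying between two positive multiples of a Dirichlet density with parameters at least 1.

Given an aggregate strategy profile, averaging the agents' play over ages and groups gives a new profile. This *response map* is continuous, and its fixed points are the *steady states*. A *patiently stable state* is a limit of steady states, for fixed priors, as first $T\to\infty$ and then $\delta\to1$.

Define the horizon $H$ and its logarithm $m$ by

$$H=1+\delta+\dots+\delta^{T-1},\qquad m=\log H.$$

A sequence of pairs $(\delta,T)$ is *long-lived* if $H\to\infty$ and $Hm/T\to0$. By a diagonal argument, every patiently stable state is a limit of steady states along a long-lived sequence.

## 6. Patient Stability in Trial Games

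Let $q_s$ be the fraction of suspects who commit a crime and use $s$. The crime rate is $q=\sum_s q_s$.

**Theorem 6.1:** *Fix a trial game and regular priors. Consider steady states along a long-lived sequence in which the officials' play converges to $\sigma$, with $v(\sigma)<0$. Then the vectors $(Tq_s/\log H)_{s\in S}$ are bounded, and $(x,\sigma)$ is a test-confirmed equilibrium for each of their limit points $x$.*

In particular, the theorem applies to every patiently stable state that deters strictly.

**Theorem 6.2:** *Let $(x,\sigma)$ be a strict test-confirmed equilibrium of a trial game, and let $\varepsilon>0$. There are Dirichlet priors, with finitely many groups, that have the following property. Whenever $H$ is large enough and $H\log H/T$ is small enough, some steady state has crime rate $O(\log H/T)$ and a distribution of trial outcomes within $\varepsilon$ of that of $(x,\sigma)$. Moreover, exit is the outcome of a patiently stable state that deters strictly.*

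Both theorems are proved in Section 7.

**Example 2.2 Continued.** Strict deterrence requires some accusations. Moving weight from confession to appeal then lowers the cost of a test without reducing $K$, so a cheapest test always appeals. But then accusing yields $g<0$ and is not self-confirming. By Theorem 6.1, no patiently stable state with regular priors deters strictly.

**Example 2.1 Continued.** Write kl for the divergence between Bernoulli distributions, and set

$$\lambda=\log(1+1/b),\qquad r_\xi=\frac{L-\xi}{L+W},\qquad \underline\beta=\frac{\lambda}{\mathrm{kl}(r,r_0)},\qquad \overline\beta=\frac{\lambda}{\mathrm{kl}(r,r_1)} .$$

Here $r_\xi$ is the survival probability at which an appeal is worth $-\xi$. In this game we need no assumption of strict deterrence and no restriction on the order of limits.

**Theorem 6.3:** *In Example 2.1, suppose that $\mathrm{kl}(r,r_0)\ge\max\{\lambda,1/W\}$.*

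*(a) If $\alpha<\underline\beta$, there are Dirichlet priors such that, for all $(\delta,T)$ with $H$ large, some steady state has crime rate $O(\log H/T)$.*

*(b) If $\alpha>\overline\beta$, then for any regular priors the crime rate tends to 1 along every sequence of steady states with $H\to\infty$.*

The proof is in Appendix B.

**Corollary 6.4:** *Fix the tree of the appeal game and $r$. Consider the set of payoff vectors for which exit is the outcome of a patiently stable state under some regular priors. This set does not coincide with any semi-algebraic set, even up to a null set.*

*Proof:* Suppose that it coincides almost everywhere with a semi-algebraic set $\mathcal A$. Parametrize the open set of payoffs in Example 2.1 by $(b,W,g_0,g_1,L,\alpha)$ and the affine normalizations of utility. By Fubini's theorem, we can fix all parameters except $(L,\alpha)$ and retain agreement almost everywhere.

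Let $\alpha^*(L)$ be the supremum of the interior of the section of $\mathcal A$ at $L$, or 0 if that interior is empty. This function is semi-algebraic by the Tarski–Seidenberg theorem. For almost all large $L$, Theorem 6.3 places it between $\underline\beta$ and $\overline\beta$. Both bounds are asymptotic to $\lambda/((1-r)\log L)$. But a semi-algebraic function is either eventually zero or asymptotic to a constant times a power of $L$. ∎

Any solution concept defined by quantifying over polynomial inequalities in finitely many real variables is semi-algebraic. Examples include Nash, subgame-perfect, sequential and perfect equilibrium (Blume and Zame [1994]). So no amendment of subgame confirmation within this family can be exact.

## 7. Proofs of Theorems 6.1 and 6.2

At a history of the suspect, let $N\in\mathbb N^S$ count the trial strategies he has used and $n\in\mathbb N^Z$ the outcomes he has seen. Let $N^\infty$ be the lifetime value of $N$.

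Write $P_\theta$ for probabilities when the truth is $\theta$. Write $Q$ for the agent's subjective distribution over profiles and histories, and $E$ without a subscript for its expectation.

The positive constants $C,c$ may change from line to line. They never depend on $\delta$, $T$, the history or the true profile. Throughout, $H$ is large.

**Proposition 7.1:** *Fix a regular prior. Along any sequence with $H\to\infty$ and true profiles $\theta^k\to\theta^*$, where $v(\theta^*)<0$, all optimal policies satisfy*

$$E_{\theta^k}\,\mathrm{dist}\big(N^\infty/m,\ X(\theta^*)\big)\to0 .$$

The difficulty is that optimality controls only averages over the prior, while a steady state may select an exceptional profile. We will show that waste is subjectively unlikely after every typical history. Repeated waste is then so unlikely that it stays unlikely at each individual profile.

For $n\in\mathbb R^Z_+$, define

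$$\ell(n,\theta)=\sum_z n_z\log\theta(z),\qquad I(n)=\max_\Theta\ell(n,\cdot)-\max_B\ell(n,\cdot).$$

Gibbs' inequality gives $I\big(\sum_s x_sf_s(\theta)\big)=K(x,\theta)$. By Lemma A.1(a), any event $F$ determined by the first $t$ crimes satisfies

$$P_\theta(F)\le(t+2)^C\,Q(F)\qquad\text{for every }\theta.\tag{2}$$

**Lemma 7.2:** *(a) When the suspect exits, his continuation value is zero and he never commits another crime. (b) If he first exits with $|n|\le m^2$, then $I(n)\ge m-C\log m$.*

*Proof:* (a) The value $V_k$ with $k$ periods left is nonnegative and nondecreasing in $k$. If exit is optimal, then $V_k=\delta V_{k-1}$, so $V_k=0$.

Suppose he later commits a crime, using $s$. The plan he follows from then on is worth 0, and he could have started it at once with a period to spare. Let $\bar u$ be the largest expected one-period payoff of any trial strategy at any posterior that this plan can reach.

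If $\bar u\le0$, the first crime must have expected payoff zero, and so must $s$ at each posterior immediately following it. This is impossible, since $E[u_1(z)u(s,\theta)]=E[u(s,\theta)^2]>0$.

So $\bar u>0$. Insert one extra crime at a history attaining $\bar u$. This gains $\bar u$, and loses $1-\delta$ times a continuation value that is less than $\bar u/(1-\delta)$. Hence $V_k>0$, a contradiction.

(b) By Lemma A.1(b), there are $s$ and $\gamma\ge m^{-C}$ such that the event $u(s,\theta)\ge\gamma$ has posterior probability $\zeta\ge m^{-C}e^{-I(n)}$.

He could use $s$ for $t=\lceil 8m/\gamma^2\rceil$ periods, keep it for life if its average payoff is at least $\gamma/2$, and exit otherwise. By Hoeffding's inequality, the chance of a wrong decision is at most $1/H$ when $u(s,\theta)\le0$ or $u(s,\theta)\ge\gamma$. The discounted length of his life after the test is at least $H-t-|n|\ge H/2$. So (a) gives

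$$0\ge-t-1+H\gamma\zeta/4 .$$

Thus $\zeta\le m^C/H$. ∎

The next two lemmas use a common comparison. Fix a history $y$, and let $A(\theta)$ be the discounted payoff of the optimal continuation when the truth is $\theta$. Then $A\le H$ on $B$, and $A\le0$ off $B$.

The suspect could instead commit a random number $\tau$ of preliminary crimes. He could then either exit for good, or carry out the optimal continuation from $y$ while ignoring the new data. Postponing that continuation changes its payoff by at most $\tau$, because the discount weights decrease from 1 to 0. If $\chi(\theta)$ is the probability that he exits for good, optimality implies

$$E[-\chi A\mid y]\le E\big[\text{loss on the preliminary crimes}+\tau\mathbf 1\{\text{no exit}\}\mid y\big].\tag{3}$$

Here the loss is the discounted sum of the terms $\Delta_s(\theta)$.

Fix $\eta>0$, and let $G=\{v\le-\eta\}$ and $G'=\{v\le-3\eta\}$.

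**Lemma 7.3:** *At every history $y$ and for every $1\le t\le H/2$,*

$$Q(\theta\in G'\text{ and at least }t\text{ more crimes}\mid y)\le Cm/t.$$

*Proof:* In the comparison, use each $s$ a total of $\lceil2m/\eta^2\rceil$ times, and exit if all average payoffs are at most $-2\eta$. (If too little life remains for this, the claim is trivial.) Hoeffding's inequality gives $\chi\le1/H$ on $B$ and $\chi\ge1/2$ on $G'$. So (3) gives $E[-A\mathbf 1_{G'}\mid y]\le Cm$.

Since $\delta^t\ge1-t/H\ge1/2$, on $G'$ the next $t$ crimes cost at least $\eta t$. ∎

Say that $\theta$ *fits* a history if $|n-\sum_sN_sf_s(\theta)|\le m^{0.6}$. By Azuma's inequality, under any policy the truth fits all histories of at most $m^{1.1}$ crimes, except with probability $\exp(-m^{0.05})$. The same holds for the data gathered after any given history.

Call $y$ *sound* if $Q(\theta\text{ fits }y\mid y)\ge1-m^{-2}$. Stopping at the first unsound history shows that one occurs within $m^{1.1}$ crimes with $Q$-probability at most $m^2\exp(-m^{0.05})$. By (2), this has probability at most $1/m$ under every $P_\theta$.

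For $\theta\in G$, define the least total cost of completing a test:

$$\Phi(N,\theta)=\min\{\Delta(\theta)\cdot x:\ x\ge N,\ K(x,\theta)\ge m\}.$$

This is nondecreasing in $N$ and rises by at most 1 with each crime. By (1), its minimizers satisfy $|x-N|\le Cm$.

**Lemma 7.4:** *Fix $C_1$, and let $y$ be a sound history with $|N|\le C_1m$ at which the suspect has not yet exited. Let $N'$ be the counts when he exits or completes $\lfloor m^{1.1}\rfloor$ crimes, whichever comes first. For $0<\varepsilon\le1$,*

$$Q\big(\theta\in G',\ \Phi(N',\theta)\ge\Phi(N,\theta)+\varepsilon m\mid y\big)\le Cm^{-0.1}/\varepsilon .$$

*Proof:* Consider the following preliminary crimes. First use each $s$ a total of $\lceil m^{1/2}\rceil$ times. Choose $\hat\theta$ so that its outcome distributions are closest to the new frequencies.

If $v(\hat\theta)\le-2\eta$, enter a second stage. Take $\hat x$ attaining $\Phi(N,\hat\theta)$, and raise the count of each $s$ to $\lceil\hat x_s+m^{0.9}\rceil$. Exit for good if the posterior probability of $B$ is then at most $1/H$. In all other cases, return to the optimal continuation from $y$. This takes $\tau\le Cm$ periods.

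Except with conditional probability $3m^{-2}$, the following all hold:

- $\theta$ fits $y$;
- $\theta$ fits the new data;
- $|f_s(\hat\theta)-f_s(\theta)|\le m^{-0.2}$ for every $s$.

The exceptional event contributes $O(1/m)$ to the right side of (3). Outside it, the second stage is entered whenever $\theta\in G'$, and only if $\theta\in G$.

When the second stage is entered, the final outcome counts are within $Cm^{0.8}$ of $\sum_s(\hat x_s+m^{0.9})f_s(\hat\theta)$. By (1) and Lemma A.1(c), they have $I\ge m+cm^{0.9}$. So he exits, by Lemma A.1(b).

The same estimate shows that adding $m^{0.9}\mathbf 1$ to a minimizer for $\Phi(N,\theta)$ makes it feasible at $\hat\theta$. Hence $\Delta(\theta)\cdot\hat x\le\Phi(N,\theta)+Cm^{0.9}$. The right side of (3) is therefore at most

$$E\big[\chi\mathbf 1_G\,(\Phi(N,\theta)-\Delta(\theta)\cdot N)\mid y\big]+Cm^{0.9}.$$

The exit rule ensures that $E[\chi\mathbf 1_B\mid y]\le1/H$. Since $A\le H$ on $B$ and $A\le0$ elsewhere, we obtain

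$$E\big[\chi\mathbf 1_G\,(\Delta(\theta)\cdot N-A(\theta)-\Phi(N,\theta))\mid y\big]\le Cm^{0.9}.\tag{4}$$

Now consider the optimal continuation itself, for $\theta\in G$. Discounting over $m^{1.1}$ periods changes losses by at most $m^{2.2}/H\le1$. So

$$\Delta(\theta)\cdot N-A(\theta)\ge E_\theta[\Delta(\theta)\cdot N'\mid y]-1 .$$

Suppose that $\theta$ fits both $y$ and the subsequent data. If he exits at $N'$, Lemmas 7.2(b) and A.1(c) give $K(N',\theta)\ge m-Cm^{0.7}$. Then (1) gives $\Phi(N',\theta)\le\Delta(\theta)\cdot N'+Cm^{0.7}$. If he does not exit, then $\Delta(\theta)\cdot N'\ge\eta\lfloor m^{1.1}\rfloor\ge\Phi(N,\theta)+m$.

Failures of fit again contribute $O(1/m)$, so (4) yields

$$E\big[\chi\mathbf 1_G\min\{\Phi(N',\theta)-\Phi(N,\theta),\,m\}\mid y\big]\le Cm^{0.9}.$$

The minimum is nonnegative, and $E[(1-\chi)\mathbf 1_{G'}\mid y]\le3m^{-2}$. Markov's inequality completes the proof. ∎

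**Proof of Proposition 7.1:** Take $\eta=-v(\theta^*)/4$ and write $P=P_{\theta^k}$. Measure waste by

$$J(N)=\Phi(N,\theta^*)-\Phi(0,\theta^*).$$

There is a constant $C_1$ such that $J(N)\le m$ implies $|N|\le C_1m$. By (2), there is a constant $C_2$ such that $P\le m^{C_2}Q$ on events determined by $C_1m$ crimes. Fix an integer $j^*>20(C_2+1)$, and then any positive $\varepsilon\le1/(5j^*)$.

By homogeneity, $\Phi(N,\theta)/m$ is a fixed function of $(N/m,\theta)$. It is continuous, by (1) and the continuity of $K$. So we can choose $\rho>0$ such that, for large $k$, the $\rho$-neighborhood $U$ of $\theta^k$ lies in $G'$ and

$$|\Phi(N,\theta)-\Phi(N,\theta^*)|\le\varepsilon m\qquad\text{for }\theta\in U,\ |N|\le C_1m.$$

Let $\kappa$ be the lowest posterior probability that the suspect ever gives to $U$. Lemma A.2 gives $P(\kappa<\zeta)\le C\zeta^{1+c}$.

*Step 1: Convergence in probability.* Let $y_j$ be the first history at which $J\ge4j\varepsilon m$. Let $F_j$ be the event that $y_0,\dots,y_j$ all occur, are sound, and give $U$ posterior probability at least $m^{-0.05}$.

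Take $j<j^*$. On $F_{j+1}\cap\{\theta\in U\}$, the quantity $\Phi(\cdot,\theta)$ rises by at least $4\varepsilon m-1-2\varepsilon m\ge\varepsilon m$ between $y_j$ and $y_{j+1}$. Lemma 7.4, applied at $y_j$, gives

$$m^{-0.05}Q(F_{j+1})\le Q(F_{j+1},\ \theta\in U)\le (Cm^{-0.1}/\varepsilon)\,Q(F_j).$$

Hence $P(F_{j^*})\le m^{C_2}(Cm^{-0.05}/\varepsilon)^{j^*}\le1/m$. Adding the probabilities of an unsound history and of $\kappa<m^{-0.05}$, we get

$$P\big(J(N^\infty)\ge4j^*\varepsilon m\big)=O(m^{-0.05}).\tag{5}$$

Since $j^*$ does not depend on $\varepsilon$, it follows that $J(N^\infty)/m\to0$ in probability. As $\Delta(\theta^*)\cdot N\le\Phi(N,\theta^*)$, the cost of $N^\infty/m$ is asymptotically at most that of a cheapest test.

Moreover, if $|N^\infty|\le C_1m$ and $\theta^k$ fits the data, Lemmas 7.2(b) and A.1(c) give $K(N^\infty/m,\theta^k)\ge1-o(1)$. By continuity and compactness, $\mathrm{dist}(N^\infty/m,X(\theta^*))\to0$ in probability.

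*Step 2: Long criminal careers are negligible.* It remains to show that the event $|N^\infty|>C_1m$ contributes $o(m)$ to the mean of $|N^\infty|$. By (5), its contribution is at most

$$O(m^{0.97})+\sum_{t\ge m^{1.02}}P(|N^\infty|\ge t).$$

First let $m^{1.02}\le t\le H^{0.8}$. Take $j=\lceil C_3\log t\rceil$ consecutive blocks of $d=\lfloor t/j\rfloor$ periods. Put $\zeta=2Cm/d$, with $C$ from Lemma 7.3.

Given the past, the $Q$-probability that a block consists of crimes and ends with $Q(U\mid y)\ge\zeta$ is at most $Cm/(d\zeta)=1/2$. For $C_3$ large, (2) then gives

$$P(|N^\infty|\ge t)\le t^{-2}+P(\kappa<\zeta)\le t^{-2}+C\left(\frac{m\log t}{t}\right)^{1+c}.$$

These terms sum to $o(m)$.

For larger $t$, use blocks of $d=\lceil H^{3/4}\rceil$ periods. From any history, the suspect could try each strategy $\lceil H^{2/3}\rceil$ times and then commit to the option, exit included, that looks best. So his expected discounted shortfall from the per-period payoff $\max\{v(\theta),0\}$ is at most $CH^{2/3}$.

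Call a block *bad* if it consists of crimes whose average realized payoff is at most $-\eta$. By the Markov and Azuma inequalities, its $Q$-probability given the past tends to zero uniformly. So the $Q$-probability that at least $\eta j$ of the first $j$ blocks are bad is at most $e^{-j}$.

Under $P$, the probability of $jd$ crimes with average payoff above $-2\eta$ is at most $e^{-cjd}$. If the average is at most $-2\eta$, at least $\eta j$ blocks are bad. Thus

$$P(|N^\infty|\ge jd)\le e^{-cjd}+(jd+2)^Ce^{-j}.$$

The terms with $t>H^{0.8}$ therefore sum to $o(1)$. ∎

We now turn to the officials. By independence, an official's expected payoff in the next trial is her payoff against the profile of her posterior means.

**Lemma 7.5:** *For each $\varepsilon>0$ there is an $M_0$, depending only on $\varepsilon$ and the official's prior over the crime rate, with the following property. With probability at least $1-3M_0qH$, she meets no trial before age $M_0H$, and from then on always chooses an $\varepsilon$-best reply to her posterior means.*

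*Proof:* Suppose she has seen $k_t$ crimes in $t$ periods. Her current choice matters only if a crime occurs. In that event, her expected discounted number of later trials is at most

$$CH(k_t+1)/(t+1),\tag{6}$$

whatever she does. So she sacrifices at most twice this amount in the current trial. For $M_0$ large, the sacrifice is at most $\varepsilon$ when $t\ge M_0H$ and $k_t/t\le1/(M_0H)$.

A trial occurs before age $M_0H$ with probability at most $2M_0qH$. The maximal inequality for sample means bounds the probability that $\sup_tk_t/t>1/(M_0H)$ by $M_0qH$. ∎

**Proof of Theorem 6.1:** In a steady state, $Tq_s$ is the mean of $N^\infty_s$, averaged over the groups of suspects. Proposition 7.1 and the convexity of $X(\sigma)$ show that $(Tq_s/m)_s$ is bounded, with limit points in $X(\sigma)$.

Pass to a subsequence converging to one such point $x$, along which behavior in the trial converges to $\pi$. Then $qT\sim|x|m$ and $qH\to0$.

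Let $\sigma_i(s_i)>0$, and let $h\in R(s_i)$ belong to another player or to Nature. Whenever the official uses $s_i$, she observes $h$ with probability at least $cq$. So the expected number of periods in which she uses $s_i$ with fewer than $\sqrt m$ observations at $h$ is $O(\sqrt m/q)=o(T)$.

Fix $\varepsilon>0$. By Hoeffding's inequality and (7) in Appendix A, with probability tending to one her posterior mean at $h$ is within $\varepsilon$ of $\pi_h$ at every sample size of at least $\sqrt m$. By Lemma 7.5, all but a vanishing fraction of officials choose $\varepsilon$-best replies.

Since $s_i$ has positive limiting weight, it is an $\varepsilon$-best reply to some profile within $\varepsilon$ of $\pi$ on $R(s_i)$. Letting $\varepsilon\to0$ and using compactness gives Definition 4.2(b). ∎

**Proof of Theorem 6.2:** Let $\mathcal D_i(\epsilon)$ be the set of mixed strategies of player $i$ whose action probabilities at each own information set in $R$ are within $\epsilon$ of $\pi$. Express these conditions as linear inequalities by multiplying through by the probability that the player's own strategy allows the information set. For the suspect, also require $q\le C^*m/T$, with $C^*$ chosen below. These sets are nonempty, compact and convex.

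By Definition 4.3(b) and compactness, all small $\varepsilon_1>0$ have the following property. If a belief is within $3\varepsilon_1$ of $\mu$ on $R(s_i)$ and on the sealed sets, every $\varepsilon_1$-best reply to it conforms to $s_i$. Fix such an $\varepsilon_1$, small enough to give the required accuracy $\varepsilon$ for outcomes.

*Suspects.* Give them uniform priors. There are $\varepsilon_2\le\varepsilon_1$ and $C^*$ such that, for large $H$, every profile in $\prod_{i\ne1}\mathcal D_i(\varepsilon_2)$ deters strictly and produces a response in $\mathcal D_1(\varepsilon_1)$.

If not, there would be a sequence of violations with $\varepsilon_2\to0$, $C^*\to\infty$ and $H\to\infty$. Its limiting profiles agree with $\sigma$ on $R$. This contradicts Proposition 7.1 and Definition 4.3(a).

*Officials.* Form one group for each $s_i$ in the support of $\sigma_i$, with share $\sigma_i(s_i)$ and supporting belief $\mu$. Give the group a uniform prior over the crime rate. At each information set $h$ of the others in the trial, give it a Dirichlet prior with parameters $1+M\mu_h(\cdot)$.

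Fix $\varepsilon_3>0$, and let aggregate play lie in

$$\mathcal D=\mathcal D_1(\varepsilon_1)\times\prod_{i\ne1}\mathcal D_i(\varepsilon_2).$$

On $R(s_i)\subseteq R$, the truth is within $\varepsilon_1$ of $\mu$. For $M$ large, with probability at least $1-\varepsilon_3$ the posterior means there stay within $3\varepsilon_1$ of $\mu$ forever. Hoeffding's inequality handles large samples, and the weight of the prior handles small ones. The choice of $M$ does not depend on $\delta$ or $T$.

Suppose this event holds, together with the event in Lemma 7.5 for $\varepsilon_1$. By induction on age, the official conforms from age $M_0H$ onward and never observes a sealed set. So when $Hm/T$ is small, a fraction at least $1-2\varepsilon_3$ of each group conforms.

Along any path with positive probability under $\pi$, a conforming strategy stays on the path exactly as long as $s_i$ does, and takes the same actions. It therefore contributes the same weights as $s_i$ at the information sets in $R$. For $\varepsilon_3$ small, the officials' response thus lies in $\prod_{i\ne1}\mathcal D_i(\varepsilon_2)$.

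The response map sends $\mathcal D$ into itself, so Brouwer's theorem gives a steady state in $\mathcal D$. For $\delta$ near 1, this applies to all large $T$. Taking subsequential limits, first in $T$ and then in $\delta$, gives a patiently stable state with no crime and strict deterrence. ∎

## 8. The Economics of Deterrence

◆ *Whose Beliefs Matter.* The officials' priors can sustain superstitions, as in Fudenberg and Levine [2006]. The set of cheapest tests does not depend on the suspect's prior. When that set is a single point, indoctrinating suspects with a different regular prior has no first-order effect on their response to strict deterrence.

◆ *Procedure.* If the trial is a single simultaneous move, all of the suspect's strategies reveal the same information. Cheapest tests then use only best replies, and test-confirmed play is a Nash equilibrium of the trial. Departures from best replies arise when the defendant can influence what he learns.

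◆ *Severity.* In Example 2.1, let $b=W=1$, $r=1/4$ and $\alpha=0.4$. With $L=15$ we have $\underline\beta\approx0.45$, and deterrence is stable. With $L=50$ we have $\overline\beta\approx0.37$, and crime becomes universal. A harsher river takes fewer appeals to evaluate, which leaves too few appeals to make accusation worthwhile.

## 9. Conclusion

In trial games with regular priors, test confirmation is necessary for strict deterrence to be patiently stable, and its strict version is sufficient for suitable priors. These general theorems do not cover states in which the suspect is exactly indifferent, or games in which the payoff from obedience must itself be learned. They also do not decide the stability of test-confirmed equilibria that are not strict.

The closest work is Fudenberg and He [2026b]. The force at work in Example 2.1, that opponents meet only experimenters, is the one in their repeated-move example. They also derive Kullback–Leibler formulas for off-path frequencies in signaling games, and build a solution concept from them. There each signal is an independent arm, so Gittins indices apply. Here the deviator's strategies share information, and the officials' own choices limit what they learn. Clark, Fudenberg and He [2022] showed earlier that a dominated strategy may be used because it is the cheapest experiment.

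The program in Definition 4.1 is due to Agrawal, Teneketzis and Anantharam [1989] and Graves and Lai [1997], following Chernoff [1959] and Lai and Robbins [1985]. Those papers design procedures that attain their bounds. Steady states require instead a description of exact Bayesian optimizers, counted over a whole lifetime, at profiles that vary with patience and may approach the boundary.

Two proof devices are also borrowed. The two-stage comparison in Lemma 7.4 is in the style of Kiefer and Sacks [1963]. Passing from subjective to objective probabilities through the posterior mass near the truth follows Fudenberg and Levine [1993b] and Fudenberg and He [2026a].

## Appendix A: Statistical Lemmas

Write $\langle n\rangle=|n|+2$.

**Lemma A.1:** *For a regular prior there is a constant $C$ such that:*

*(a) the prior mean of $e^{\ell(n,\theta)}$ is at least $\langle n\rangle^{-C}\max_\Theta e^{\ell(n,\cdot)}$;*

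*(b) $Q(B\mid n)\le\langle n\rangle^Ce^{-I(n)}$ and $Q(v\ge\langle n\rangle^{-C}\mid n)\ge\langle n\rangle^{-C}e^{-I(n)}$;*

*(c) $|I(n)-I(n')|\le C(1+|n-n'|)\log\max\{\langle n\rangle,\langle n'\rangle\}$ for all $n,n'\in\mathbb R_+^Z$.*

*In particular, $I$ and $K$ are continuous.*

*Proof:* Let $D$ be the number of information sets in $\Theta$. Call $(1-\rho)\theta+\rho\Theta$ the *box* of radius $\rho\le1/2$ at $\theta$. By regularity it has prior probability at least $\rho^C$. On the box, $v$ differs from $v(\theta)$ by at most $2D\rho$. If $\rho\le1/\langle n\rangle$, then also $\ell(n,\cdot)\ge\ell(n,\theta)-2D$ there. This proves (a), and hence the first part of (b).

Let $\underline u=\min_z|u_1(z)|$. I claim that if $\theta\in B$, its box contains a point with $v\ge\underline u^2\rho^{2D}/16$. Choose $s$ with $u(s,\theta)\ge0$. If $u(s,\theta)\ge\underline u/2$, the point $\theta$ will do.

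Otherwise, draw a pure profile $\xi$ according to $\theta$, independently across information sets. Since $u(s,\xi)$ is a terminal payoff with mean $u(s,\theta)$, its variance is at least $\underline u^2/4$. Because $u(s,\cdot)$ is affine in each information set's probabilities,

$$Y:=u(s,\theta+\rho(\xi-\theta))-u(s,\theta)=\sum_{\mathcal J\ne\emptyset}\rho^{|\mathcal J|}Y_{\mathcal J},$$

where $Y_{\mathcal J}$ is multilinear in $(\xi_h-\theta_h)_{h\in\mathcal J}$. These terms have mean zero and are mutually orthogonal. So $EY=0$ and $EY^2\ge\rho^{2D}\underline u^2/4$. Since $|Y|\le2$, we also have $EY^2\le4EY^+$. This proves the claim.

Apply the claim at a maximizer of $\ell(n,\cdot)$ over $B$, with $\rho=1/\langle n\rangle$. At the resulting point, take a second box of radius $\underline u^2\rho^{2D}/(64D)$. On this box,

$$v\ge\langle n\rangle^{-C}\qquad\text{and}\qquad\ell(n,\cdot)\ge\max_B\ell(n,\cdot)-4D.$$

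This gives the second part of (b).

The second box contains a point at which all action probabilities are at least $\langle n\rangle^{-C}$. Evaluating $\ell(n',\cdot)$ there gives

$$\max_B\ell(n',\cdot)\ge\max_B\ell(n,\cdot)-4D-C|n-n'|\log\langle n\rangle .$$

The same holds with $\Theta$ in place of $B$, using one box, and with $n$ and $n'$ exchanged. This proves (c). Continuity follows by applying (c) to $tn$ and $tn'$ with $t=1/|n-n'|$, and using homogeneity. ∎

Suppose an agent has $j$ observations at an information set, with empirical distribution $\hat p$. The argument for (a), together with Pinsker's inequality, gives a bound of the Diaconis–Freedman [1990] type:

$$Q(|\theta_h-\hat p|>\rho\mid\text{data})\le(j+2)^Ce^{-j\rho^2/2}.\tag{7}$$

The same bound holds for the outcome distribution of a perfect-information subtree in which the agent does not move.

**Lemma A.2:** *Fix a regular prior and $\rho>0$. Let $U$ be the profiles within $\rho$ of the truth $\theta^0$ at every information set, and let $\kappa$ be the lowest posterior probability ever given to $U$. There are $c,C>0$, independent of $\theta^0$ and the policy, with $E_{\theta^0}\kappa^{-1-c}\le C$.*

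*Proof:* Generate the observations at each information set $h$ from a separate i.i.d. list. Let $\kappa_{h,j}$ be the posterior probability of the $\rho$-ball around $p=\theta^0_h$ after $j$ entries, and let $\kappa_h=\inf_j\kappa_{h,j}$. The $\kappa_h$ are independent and $\kappa\ge\prod_h\kappa_h$, so it is enough to treat one of them.

Put $\epsilon=\min\{\rho,1\}/4$ and $p'=(1-\epsilon)p+\epsilon\hat p$. The box of radius $\epsilon/(j+2)$ at $p'$ lies in the ball. By convexity of KL,

$$\kappa_{h,j}\ge(j+2)^{-C}e^{-j\mathrm{KL}(\hat p,p')}\ge(j+2)^{-C}e^{-(1-\epsilon)j\mathrm{KL}(\hat p,p)} .$$

There are at most $(j+2)^C$ possible values of $\hat p$, and each has probability at most $e^{-j\mathrm{KL}(\hat p,p)}$. So for $\zeta\le1/2$,

$$P_{\theta^0}(\kappa_{h,j}<\zeta)\le(j+2)^C\zeta^{1+\epsilon}.$$

By (7) and Hoeffding's inequality, this probability is also at most $Ce^{-cj}$. Sum the first bound for $j$ up to a large multiple of $\log(1/\zeta)$, and the second beyond that. The result is $P_{\theta^0}(\kappa_h<\zeta)\le C\zeta^{1+\epsilon/2}$, which proves the lemma with $c=\epsilon/4$. ∎

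## Appendix B: The Dangerous River

This appendix proves Theorem 6.3. Let $p$ be the probability of silence. Deterrence is strict when $p<p^*=1/(1+b)$, and $\mathrm{kl}(0,p^*)=\lambda$.

For such $p$, describe a test by its number of crimes $\nu=|x|$ and its number of appeals heard, $j=(1-p)x_{\rm appeal}$. Its cost is strictly increasing in both. The constraints are $0\le j\le(1-p)\nu$ and

$$\nu\,\mathrm{kl}(p,p')+j\,\mathrm{kl}(r,r')\ge1\qquad\text{for all }(p',r')\in B.\tag{8}$$

*Part (a).* Let $p=0$. The points $(p^*,r)$ and $(0,r_0)$ force $\nu\ge1/\lambda$ and $j\ge1/\mathrm{kl}(r,r_0)$. We check that these two lower bounds are jointly feasible. They satisfy $j\le\nu$ by hypothesis, and they satisfy (8) when $p'\ge p^*$.

If $p'<p^*$, put $\xi=bp'/(1-p')\in[0,1)$. Membership in $B$ then requires $r'\ge r_\xi>r$. Hence

$$\mathrm{kl}(0,p')=\log(1+\xi/b)\ge\xi\lambda,\qquad \mathrm{kl}(r,r')\ge\mathrm{kl}(r,r_\xi)\ge\mathrm{kl}(r,r_0)-\xi/W .$$

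So the left side of (8) is at least $\xi+1-\xi/(W\,\mathrm{kl}(r,r_0))\ge1$.

The cheapest test is therefore unique, and its share of appeals is $\underline\beta>\alpha$. Together with accusation, it forms a strict test-confirmed equilibrium.

In the proof of Theorem 6.2, the bound on $Hm/T$ served only to apply Lemma 7.5. That lemma is not needed here. An accuser who expects a positive payoff from accusing always accuses, since silence reveals nothing about the trial and information can be ignored. So the conclusion holds for all large $H$.

*Part (b).* Pass to a subsequence along which $p\to p^\circ$ and the share of criminals who plan to appeal tends to $\beta$. Suppose that $p^\circ<1$. We first show that $qT\to\infty$ and $\beta\le\overline\beta$.

If $p^\circ<p^*$, Proposition 7.1 applies. A cheapest test has

$$\nu\ge\frac1{\mathrm{kl}(p^\circ,p^*)}\ge\frac1{(1-p^\circ)\lambda},$$

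where the second inequality uses convexity. Every point of $B$ has $p'\ge p^*$ or $r'\ge r_1$. So any $j$ above $1/\mathrm{kl}(r,r_1)$ could be lowered without violating (8). It follows that $\beta=j/((1-p^\circ)\nu)\le\overline\beta$.

If $p^*\le p^\circ<1$, the limiting profile lies in $B$, where $K=0$. If $|N^\infty|=O(m)$ and the truth fits the data, then $I(n)=o(m)$, contrary to Lemma 7.2(b). Hence $qT/m\to\infty$.

In this case, let $\psi$ be the suspect's unknown gain from appealing rather than confessing. He appeals only if

$$E[\psi\mid y]+H\,E[\psi^+\mid y]\ge0 .$$

Otherwise, when accused, he would do better to confess now and ever after, while feeding his policy fictitious river outcomes generated from his posterior. By independence, this leaves the distribution of his other choices and payoffs unchanged.

By (7), the inequality fails once he has $Cm$ river observations whose frequency is close to $r$. The expected number of sample sizes at which the frequency is not close is bounded. So he appeals $O(m)$ times in expectation, and $\beta=0$.

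In both cases, the true payoff from accusing converges to a negative number. Let $\varphi$ denote this payoff, regarded by the accuser as unknown. Since permanent silence pays 0, she accuses only if

$$E[\varphi\mid y]+\hat h\,E[\varphi^+\mid y]\ge0,$$

where $\hat h$ is the bound in (6).

Fix $\varepsilon>0$. With probability tending to one, she sees at most $2qT$ crimes in her life, so $\hat h\le CqT/\varepsilon$ after age $\varepsilon T$. With probability tending to one, all her samples of at least $\sqrt{qT}$ accusations are also close to the truth. On these events, (7) shows that after age $\varepsilon T$ she plans to accuse only while her sample is smaller than $\sqrt{qT}$.

The expected number of periods in which she plans to accuse with so small a sample is $O(\sqrt{qT}/q)=o(T)$. Thus $1-p^\circ\le\varepsilon$ for every $\varepsilon$, a contradiction.

Therefore $p^\circ=1$. By Lemma 7.2(b), for large $H$ every suspect commits at least any fixed number of crimes. By the maximal inequality for sample means, with probability tending to one his observed frequency of accusation stays near zero throughout his life. By (7), crime then always has positive expected payoff after a fixed number of observations. By Lemma 7.2(a) he never exits, so the crime rate tends to 1. ∎

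## References

Agrawal, R., D. Teneketzis and V. Anantharam [1989]: "Asymptotically Efficient Adaptive Allocation Schemes for Controlled I.I.D. Processes: Finite Parameter Space," *IEEE Transactions on Automatic Control* **34**, 258–267.

Blume, L. and W. Zame [1994]: "The Algebraic Geometry of Perfect and Sequential Equilibrium," *Econometrica* **62**, 783–794.

Chernoff, H. [1959]: "Sequential Design of Experiments," *Annals of Mathematical Statistics* **30**, 755–770.

Clark, D., D. Fudenberg and K. He [2022]: "Observability, Dominance, and Induction in Learning Models," arXiv:2201.00776.

Diaconis, P. and D. Freedman [1990]: "On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities," *Annals of Statistics* **18**, 1317–1327.

Fudenberg, D. and K. He [2026a]: "Patient Learning in Endogenous Environments," arXiv:2611.37896.

Fudenberg, D. and K. He [2026b]: "Off-Path Experimentation and Equilibrium Selection," arXiv:2612.39646.

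Fudenberg, D. and D. K. Levine [1993a]: "Self-Confirming Equilibrium," *Econometrica* **61**, 523–545.

Fudenberg, D. and D. K. Levine [1993b]: "Steady State Learning and Nash Equilibrium," *Econometrica* **61**, 547–573.

Fudenberg, D. and D. K. Levine [2006]: "Superstition and Rational Learning," *American Economic Review* **96**, 630–651.

Graves, T. and T. L. Lai [1997]: "Asymptotically Efficient Adaptive Choice of Control Laws in Controlled Markov Chains," *SIAM Journal on Control and Optimization* **35**, 715–743.

Kiefer, J. and J. Sacks [1963]: "Asymptotically Optimum Sequential Inference and Design," *Annals of Mathematical Statistics* **34**, 705–750.

Lai, T. L. and H. Robbins [1985]: "Asymptotically Efficient Adaptive Allocation Rules," *Advances in Applied Mathematics* **6**, 4–22.

Li and Pan [2026]: cited as described in Fudenberg and He [2026b], Sections 1 and 3.2.
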